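# Why the Approximation Gap of Partial AUC Optimization Should Stay Open: Smooth and Sparse Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial AUC (PAUC) methods minimize a surrogate loss over the hardest $\alpha$ fraction of positives and $\beta$ fraction of negatives. Smoothing this selection creates an approximation gap, which recent work seeks to remove. We determine which selection rules lead to the best *true* PAUC. The setting is the square-loss instance-wise minimax risk of Jiang et al., with a widened score range and free thresholds. At any sufficiently large fixed inverse temperature, a rule is Bayes consistent for all $(\alpha,\beta)$ if and only if its weight function is continuous. It is consistent uniformly in $(\alpha,\beta)$ if and only if, in addition, easy instances get weight exactly zero. Quadratically penalized weights with gap $\delta$ turn excess risk $\varepsilon$ into PAUC regret $O(\sqrt{\varepsilon/\delta})$, with an absolute constant. When $\min(\alpha,\beta)\le1/3$, no objective with gap $\delta$ improves the factor $\delta^{-1/2}$. Softplus smoothing is polynomially worse. For $\alpha=\beta=\lambda$ and inverse temperature at least of order $\log^2(1/\lambda)$, its regret bound loses a factor $\lambda^{-1/4}$, which is tight when the objective is concave in the dual scalar. Its empirical minimizer can need order $\lambda^{-3/2}$ samples to choose between two scorers.

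**Index Terms:** Partial AUC, Bayes consistency, surrogate regret bounds, smoothing.

## 1 Introduction

The area under the ROC curve (AUC) measures how well a scorer ranks positives above negatives. When only some operating points are acceptable, one measures part of this area:

- one-way PAUC (OPAUC) keeps the false positive rates up to $\beta$;
- two-way PAUC (TPAUC) also requires a false negative rate of at most $\alpha$.

Optimizing either metric involves selecting hard instances, which is a non-smooth operation. Jiang et al. [1], extending [2], give two instance-wise formulations. The first replaces the hinge in the selection by a softplus with inverse temperature $\kappa$, leaving a gap that vanishes as $\kappa\to\infty$. The second attaches a weight to each instance and is exact. In training, these weights receive a small quadratic penalty.

The gap closed in [1] lies between two surrogates, and its convergence and generalization theorems also concern surrogates. They do not say whether a small surrogate risk gives a good PAUC.

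**This paper answers that question for every selection rule.** Two properties decide the answer. The weights must be continuous, and they must vanish on easy instances. Exact selection lacks the first property and softplus lacks the second. Penalized weights have both (Tab. 1).

**Table 1.** Three selection rules for $\alpha=\beta=\lambda\le1/4$ and $\kappa\ge20\Lambda^2$, where $\Lambda=1+\log(1/\lambda)$. Here $K$ is the best constant in "PAUC regret $\le K\sqrt{\text{excess risk}}$". The softplus upper bound assumes concavity in the dual scalar.

| Rule | Gap | Continuous | Sparse | $K$ |
|---|---|---|---|---|
| Exact | $0$ | no | yes | $\infty$ |
| Softplus | $\le2\Lambda/\kappa$ | yes | no | $\Theta(\lambda^{-1/4}\sqrt\kappa)$ |
| Penalized weights | $\le2/\kappa$ | yes | yes | $\Theta(\sqrt\kappa)$ |

Our contributions, for the risk defined in Sec. 3.3, are as follows.

- We characterize the consistent and the uniformly consistent selection rules (Thm. 1).
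- We prove a regret bound for penalized weights that does not depend on $\alpha$ or $\beta$ and is optimal in the gap. It holds against any competing scorer and needs only optimality over simple combinations of the two scorers (Thm. 2).
- We find the polynomial cost of softplus (Thm. 3) and show that it also affects sample complexity (Thm. 4).

Sec. 2 reviews related work and Sec. 3 fixes the setting. Secs. 4 and 5 state the results, and Sec. 6 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Partial AUC Optimization

Convex upper bounds on the PAUC risk were developed in [3]. Stochastic methods for deep models use weighting functions [4], distributionally robust optimization [5], or instance-wise reformulations [1], [2]. These works bound optimization or generalization errors. We know of no earlier bound on the true PAUC regret of the smoothed instance-wise formulations.

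### 2.2 Consistency of Ranking Losses

Surrogate regret bounds come from classification [6]. For the full AUC they are known for pairwise losses [7] and strongly proper losses [8]. Those losses perform no selection, so they do not approximate the PAUC surrogate. Clémençon and Vayatis [9] study ranking criteria restricted to the best instances, and Fan et al. [10] study classification calibration of the average top-$k$ loss. Testing a predictor against its own decisions and those of a competitor, as our Lem. 2 does, is an idea from loss outcome indistinguishability [11].

### 2.3 Hard Selection and Smoothing

Exact selection is the conditional value-at-risk [12]. Its smoothed versions are optimized certainty equivalents [13], built from the smoothings of the hinge in [14].

That hard selection creates ties is a classical phenomenon. It appears in Huber's censored likelihood ratio [15] and in the trivial solutions of the $\nu$-SVM [16]. Bartlett and Tewari [17] relate kinks of a loss to the conditional probabilities it cannot estimate. Our examples for discontinuous rules are simple instances of this phenomenon. The new content is the positive theory, uniform in $(\alpha,\beta)$, and the need for sparsity.

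## 3 Preliminaries

### 3.1 Notations and Partial AUCs

Let $P$ and $N$ be the positive and negative distributions. Let $\alpha,\beta\in(0,1]$, $\lambda=\min(\alpha,\beta)$ and $\Lambda=1+\log(1/\lambda)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *scorer* is a measurable $f:\mathcal X\to[-2,3]$. Its *tests* are the functions $\varphi=\mathbb 1_{f>t}+p\,\mathbb 1_{f=t}$, with $t\in[-2,3]$ and $p\in[0,1]$. Put
$$x_\varphi=\mathbb E_N\varphi/\beta,\qquad y_\varphi=\mathbb E_P(1-\varphi)/\alpha .$$
These points trace the rescaled ROC curve, which runs continuously from $(0,1/\alpha)$ to $(1/\beta,0)$. Define $\mathrm{TPAUC}(f)$ as the area of
$$\mathcal A(f)=\{(x,y)\in[0,1]^2:\ x\ge x_\varphi,\ y\ge y_\varphi\text{ for some test }\varphi\text{ of }f\}.$$
This is the usual normalized metric with ties broken at random, and $\alpha=1$ gives OPAUC. The regret is
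$$\mathrm{Reg}(f)=\sup_h\mathrm{TPAUC}(h)-\mathrm{TPAUC}(f).$$

### 3.2 Selection Rules

A *selection rule* is the distribution function $\sigma$ of an integrable random variable $\xi$. It is *sparse* if $\sigma(z)=0$ for some $z$. For $\kappa\ge1$, let $r_\kappa(z)=\kappa^{-1}\int_{-\infty}^{\kappa z}\sigma$. For a bounded loss $Z$, define
$$\mathsf T_\beta(Z)=\min_{s\in\mathbb R}\Big\{s+\tfrac1\beta\,\mathbb E\,r_\kappa(Z-s)\Big\}\quad(\beta<1),\qquad \mathsf T_1(Z)=\mathbb EZ .$$
This functional is convex and monotone, and it commutes with adding constants. For continuous $\sigma$, a threshold $s$ is optimal exactly when the *weights* $\sigma(\kappa(Z-s))$ have mean $\beta$. For $\beta=1$, all weights are $1$.

Three rules occur in [1].

- **Exact:** $\sigma(z)=\mathbb 1_{z\ge0}$. Then $\mathsf T_\beta$ is $\mathrm{CVaR}_\beta$, the mean of the top $\beta$ fraction.
- **Softplus:** $\sigma(z)=1/(1+e^{-z})$.
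- **Penalized weights:** $\sigma(z)=\min\{1,[z]_+\}$. Equivalently, $r_\kappa(z)=\max_{q\in[0,1]}\{qz-q^2/(2\kappa)\}$.

For $\beta<1$, the identity $r_\kappa(z)=\mathbb E[z-\xi/\kappa]_+$ and Jensen's inequality give
$$\mathsf T_\beta(Z)=\mathrm{CVaR}_\beta(Z-\xi/\kappa)\ge\mathrm{CVaR}_\beta(Z)-\mathbb E\xi/\kappa,\tag{1}$$
where $\xi$ is independent of $Z$.

### 3.3 The Instance-Wise Risk

The formulation of [1] has scalars $a,b\in[0,1]$ and $\gamma\in[\max\{-a,b-1\},1]$, and a regularization parameter $\omega\ge0$ for $\gamma$. Write
$$m=\tfrac{a+b}2,\qquad d=1+\gamma+\tfrac{a-b}2\in[\tfrac12,\tfrac52].$$
Then $[0,1]\subseteq[m-d,m+d]\subseteq[-2,3]$. Completing the squares in the losses of [1] gives the risk
$$\mathcal R(f)=\min_{a,b}\max_\gamma\Big\{R_{m,d}(f)-2d^2+\tfrac12(a-b)^2-(1+\omega)\gamma^2\Big\},\tag{2}$$
$$R_{m,d}(f)=\mathsf T_\alpha\big([m+d-f]_+^2\big)+\mathsf T_\beta\big([f-m+d]_+^2\big).$$
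The first term of $R_{m,d}$ is taken under $P$ and the second under $N$. All results below hold for every $\omega\ge0$ unless stated otherwise.

We depart from [1] in two ways. Thresholds are unrestricted, and scores may leave $[0,1]$. The wider range is needed because the best score of an instance can lie anywhere in $[m-d,m+d]$, so cutting at $[0,1]$ would create ties. The positive parts keep the losses monotone and have no effect on $[0,1]$.

The *excess risk* is $\mathcal E(f)=\mathcal R(f)-\inf_g\mathcal R(g)$. Clipping to $[-2,3]$ never increases (2), so the infimum may be taken over scorers or over all bounded functions.

An objective has *gap* at most $\delta$ if its difference from the exact-selection risk varies by at most $\delta$ over scorers. The gaps in Tab. 1 follow from (1) and the subadditivity of CVaR.

## 4 From the Surrogate to the True Partial AUC

### 4.1 Challenges and Roadmap

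There are two obstacles. **(C1)** The weights depend on the whole score distribution, so the risk cannot be minimized one instance at a time. **(C2)** A ranking error may occur at a score where both classes have almost no weight, and then the surrogate hardly sees it.

For (C1), we turn any PAUC deficit into a descent step at a single score (Lems. 1 and 2). The gain is proportional to the total weight at that score. For (C2), we show that a continuous sparse rule keeps this weight bounded below (Lem. 3), while softplus lets it fall to order $\sqrt\lambda$.

### 4.2 Characterization of Consistent Rules

Call a formulation *consistent* if, for every $(\alpha,\beta,P,N)$, the condition $\mathcal E(f_j)\to0$ implies $\mathrm{Reg}(f_j)\to0$. Call it *uniformly consistent* if this remains true when $(\alpha,\beta,P,N)$ varies with $j$.

**Theorem 1 (Characterization).** *For each selection rule $\sigma$ there is a $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$, the risk (2) is*

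*(a) consistent if and only if $\sigma$ is continuous;*

*(b) uniformly consistent if and only if $\sigma$ is continuous and sparse.*

### 4.3 Penalized Weights: The Optimal Trade-off

For scorers $f$ and $h$, let $V(f,h)$ be the linear span of $f$, the tests of $f$ and the tests of $h$. Define the local excess risk
$$\mathcal E(f\mid h)=\mathcal R(f)-\inf_{g\in V(f,h)}\mathcal R(g)\le\mathcal E(f).$$

**Theorem 2 (Gap versus Regret).**

*(a) For penalized weights with $\kappa\ge4$, all $\alpha,\beta,P,N$ and all scorers $f,h$,*
$$\mathrm{TPAUC}(h)-\mathrm{TPAUC}(f)\le C\sqrt{\kappa\,\mathcal E(f\mid h)} .$$
*In particular, $\mathrm{Reg}(f)\le C\sqrt{\mathcal E(f)/\delta}$, where $\delta=2/\kappa$ bounds the gap.*

*(b) If $\lambda\le1/3$, there are $P,N$ and a scorer with regret at least $1/12$ whose excess is at most $\delta$ under every objective with gap at most $\delta$. Hence any bound $\mathrm{Reg}\le K\sqrt{\text{excess}}$ for such an objective has $K\ge1/(12\sqrt\delta)$.*

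**Remark 1.** Part (a) makes no assumption on the model. If any scorer $h$ beats $f$ by $\rho$ in true PAUC, then some element of $V(f,h)$ lowers the risk by $c\rho^2/\kappa$. The risk is bounded, so this can happen only $O(\kappa/\rho^2)$ times in succession, however small $\alpha$ and $\beta$ are.

### 4.4 Softplus: A Polynomial Loss

Thm. 1 holds $\kappa$ fixed. One might hope to repair softplus by increasing $\kappa$ as the region shrinks. The loss persists for arbitrarily large $\kappa$.

**Theorem 3 (The Cost of Softplus).** *Use the softplus rule with $\kappa\ge20\Lambda^2$.*

*(a) If $\alpha=\beta=\lambda\le1/4$, there are $P,N$ and $f$ with $\mathrm{Reg}(f)\ge1/32$ and $\mathcal E(f)\le4\sqrt\lambda/\kappa$.*

*(b) Suppose the bracket in (2) is concave in $\gamma$ for all score functions with values in $[-4,5]$. Then, for all $\alpha,\beta,P,N$ and $f$,*
$$\mathrm{Reg}(f)\le C\lambda^{-1/4}\sqrt{\kappa\,\mathcal E(f)} .$$
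*If $\max(\alpha,\beta)=1$, the factor $\lambda^{-1/4}$ can be removed.*

The concavity in (b) holds for large enough $\omega$, which is how [1] chooses $\omega$ for this formulation.

**Remark 2.** In the experiments of [1], removing the quadratic penalty hurts, especially for TPAUC. Penalized weights also beat softplus more consistently for TPAUC than for OPAUC. Thms. 2 and 3 point the same way, although they are worst-case statements and do not analyze those experiments.

## 5 Generalization Analysis

Draw $n_+$ positives and $n_-$ negatives independently. Let $\hat f$ minimize the empirical version of (2) over a class $\mathcal F$ of scorers.

**Theorem 4 (Sample Complexity for the True Metric).**

*(a) Use penalized weights with $\kappa\ge4$. Suppose the sets $\{f>t\}$ and $\{f<t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension $D$. Put $H=D\log(n_++n_-)+\log(2/p)$. With probability at least $1-p$,*
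$$\mathrm{Reg}(\hat f)^2\le C\kappa\left(\inf_{f\in\mathcal F}\mathcal E(f)+\sqrt{\frac H{\alpha n_+}+\frac H{\beta n_-}}\right).$$

*(b) Use softplus with $\kappa\ge20\Lambda^2$ and $\alpha=\beta=\lambda\le c$. There are $P,N$ and $\mathcal F=\{f_1,f_2\}$ with $\mathcal E(f_1)\le2\lambda/\kappa$ and*
$$\mathrm{TPAUC}(f_1)-\mathrm{TPAUC}(f_2)\ge1/32,$$
*such that $\hat f=f_2$ with probability at least $1/2$ whenever $C/\lambda\le n_+=n_-\le c\lambda^{-3/2}$.*

**Remark 3.** Take $\kappa=20\Lambda^2$ and a two-element class containing a scorer with excess at most $2\lambda/\kappa$ for the rule in use. As $\lambda\to0$, penalized weights reach any fixed regret with $\tilde O(\lambda^{-1})$ samples. Softplus can fail at order $\lambda^{-3/2}$ samples.

## 6 Conclusion

For the instance-wise risk (2), the approximation gap is what allows a small surrogate risk to certify a good PAUC. This certificate is uniform over ROC regions exactly when the selection is continuous and sparse, and quadratically penalized weights give the best dependence on the gap. We have not treated general pairwise losses or parameter-space training dynamics, and we do not claim that the rate in Thm. 4(a) is optimal in the sample size.

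## References

[1] Y. Jiang, Q. Xu, H. Shao, Z. Yang, S. Bao, X. Cao, Q. Huang. Closing the approximation gap of partial AUC optimization: A tale of two formulations. arXiv:2512.01213, 2025.

[2] H. Shao, Q. Xu, Z. Yang, S. Bao, Q. Huang. Asymptotically unbiased instance-wise regularized partial AUC optimization: Theory and algorithm. NeurIPS, 2022.

[3] H. Narasimhan, S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. Neural Comput., 2017.

[4] Z. Yang, Q. Xu, S. Bao, Y. He, X. Cao, Q. Huang. Optimizing two-way partial AUC with an end-to-end framework. IEEE TPAMI, 2023.

[5] D. Zhu, G. Li, B. Wang, X. Wu, T. Yang. When AUC meets DRO: Optimizing partial AUC for deep learning with non-convex convergence guarantee. ICML, 2022.

[6] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. JASA, 2006.

[7] W. Gao, Z.-H. Zhou. On the consistency of AUC pairwise optimization. IJCAI, 2015.

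[8] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. JMLR, 2014.

[9] S. Clémençon, N. Vayatis. Ranking the best instances. JMLR, 2007.

[10] Y. Fan, S. Lyu, Y. Ying, B.-G. Hu. Learning with average top-k loss. NeurIPS, 2017.

[11] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[12] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. J. Risk, 2000.

[13] A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. Math. Finance, 2007.

[14] C. Chen, O. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl., 1996.

[15] P. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.

[16] C.-C. Chang, C.-J. Lin. Training ν-support vector classifiers: Theory and algorithms. Neural Comput., 2001.

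[17] P. Bartlett, A. Tewari. Sparseness vs estimating conditional probabilities: Some asymptotic results. JMLR, 2007.

[18] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.

## Appendix A: Three Lemmas

Fix a continuous rule, scorers $f,h$, and any $\varepsilon>\mathcal E(f\mid h)$. Fix $(a,b)$ attaining $\mathcal R(f)$. Subtract $m$ from all scores, so that $|f|\le3$, and write $R_d$ for $R_{0,d}$. The space $V(f,h)$ contains the constants, so this shift preserves it. Let $V_0=\{g\in V(f,h):|g|\le4\}$.

**Lemma 1 (Freezing the Scalars).** *There is a finitely supported distribution $\mu$ of $d\in[\frac12,\frac52]$ such that $\bar R=\mathbb E_\mu R_d$ satisfies*
$$\bar R(f)\le\bar R(g)+\varepsilon\quad\text{for all }g\in V_0 .$$
*Under the concavity assumption of Thm. 3(b), $\mu$ can be a point mass.*

*Proof.* Let $\Phi_\gamma(g)$ be the bracket in (2). It is convex in $g$, and it is equicontinuous in $\gamma$ over $g\in V_0$. For each such $g$,
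$$\max_\gamma\Phi_\gamma(g)\ge\mathcal R(g)\ge\mathcal R(f)-\mathcal E(f\mid h).$$
So the maximum over a fine enough finite grid is at least $\mathcal R(f)-\varepsilon$ for all $g\in V_0$. The minimax theorem for finitely many convex functions gives a distribution $\mu$ on the grid with
$$\mathbb E_\mu\Phi_\gamma(g)\ge\mathcal R(f)-\varepsilon\ge\mathbb E_\mu\Phi_\gamma(f)-\varepsilon\quad\text{for all }g\in V_0.$$
Cancel the terms that do not involve the scores. Under concavity, both inequalities survive replacing $\mu$ by the point mass at its mean. ∎

For each $d$, choose thresholds $s_d,s'_d$ optimal for $R_d(f)$. Define the weights
$$q_d^+(t)=\sigma\big(\kappa([d-t]_+^2-s_d)\big),\qquad q_d^-(t)=\sigma\big(\kappa([d+t]_+^2-s'_d)\big),$$
with weight $1$ for a class whose fraction is $1$. Put
$$u(t)=2\mathbb E_\mu[d-t]_+q_d^+(t),\qquad v(t)=2\mathbb E_\mu[d+t]_+q_d^-(t),\qquad w=u+v,$$
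$$\mathrm{osc}_\theta(t)=\sup_{|t'-t|\le\theta}|u(t')-u(t)|+\sup_{|t'-t|\le\theta}|v(t')-v(t)| .$$

**Lemma 2 (Descent at One Score).** *Suppose $\rho=\mathrm{TPAUC}(h)-\mathrm{TPAUC}(f)>0$. There is a $t\in[-3,3]$ such that, for every $\theta\in(0,1]$,*
$$\mathrm{osc}_\theta(t)\le\rho\,w(t)/14\quad\Longrightarrow\quad\varepsilon\ge\theta\rho\,w(t)/6 .$$

*Proof.* The set $\mathcal A(h)\setminus\mathcal A(f)$ has area at least $\rho$, and $x-y$ ranges over $[-1,1]$. By Fubini's theorem, some line of slope $1$ contains two points of this set at horizontal distance at least $\rho/3$. Let $(x,y)$ be the lower one. Choose a test $\psi$ of $h$ with $x_\psi\le x$ and $y_\psi\le y$.

The curve of $f$ meets this line at a point $(x+L,y+L)$, given by a test $\varphi$ with some threshold $t$. We have $L\ge\rho/3$, because the upper point is not in $\mathcal A(f)$. The function $\Delta=\psi-\varphi$ satisfies
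$$\frac{\mathbb E_P\Delta}\alpha\ge L,\qquad\frac{\mathbb E_N\Delta}\beta\le-L,\qquad\max\Big\{\frac{\mathbb E_P|\Delta|}\alpha,\frac{\mathbb E_N|\Delta|}\beta\Big\}\le2+L\le\frac{7L}\rho .$$

Keeping the thresholds fixed gives convex $C^1$ functions $\ell_\pm$ with
$$\bar R(g)\le\mathbb E_P\ell_+(g)+\mathbb E_N\ell_-(g),$$
and equality at $g=f$. Their derivatives are $\ell_+'=-u/\alpha$ and $\ell_-'=v/\beta$.

Now $\Delta\ge0$ where $f<t$, and $\Delta\le0$ where $f>t$. Convexity therefore gives, pointwise,
$$\ell_\pm(f+\theta\Delta)-\ell_\pm(f)\le\ell_\pm(t+\theta\Delta)-\ell_\pm(t).$$
Taking expectations,
$$\bar R(f+\theta\Delta)-\bar R(f)\le-\theta Lw(t)+\theta\,\frac{7L}\rho\,\mathrm{osc}_\theta(t)\le-\frac{\theta Lw(t)}2 .$$
Apply Lem. 1 to $f+\theta\Delta\in V_0$. ∎

**Lemma 3 (Sparse Rules Keep Weight at Every Score).** *Let $\sigma$ be continuous and sparse. There are $\kappa_0,\eta>0$, depending only on $\sigma$, with the following property. If $\kappa\ge\kappa_0$, $\mathrm{TPAUC}(h)>0$ and $\varepsilon\le\eta/\kappa$, then $w\ge\eta$ on $[-3,3]$. For penalized weights one can take $\kappa_0=4$.*

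*Proof.* Translating $\sigma$ changes the risk by a constant, so assume that $\sigma(z)>0$ exactly when $z>0$. Put $\bar\xi=\mathbb E\xi$ and $\kappa_0=\max\{1,8\bar\xi\}$. Choose $z_0\in(0,1]$ with $\sigma(z_0)\le1/4$. Then choose $\nu\in(0,1/300]$ with $\nu(12+2\bar\xi)\le z_0/60$, and set
$$\eta=\min\{z_0/60,\ \nu\sigma(\nu)/4\}.$$
We bound $G=\bar R(f)-2\mathbb E_\mu d^2$ from both sides.

*Step 1: upper bound.* Comparing with $g=0$ gives $G\le\varepsilon\le1/60$.

If $\alpha,\beta<1$, take a test $\psi$ of $h$ with $x_\psi,y_\psi\le1$. Use $g=\theta(2\psi-1)$ with $\theta=z_0/(10\kappa)$, and set both thresholds to $(d-\theta)^2$. By convexity in $\psi$ and $r_\kappa(0)=0$, each class contributes at most
$$(d-\theta)^2+r_\kappa(4d\theta)\le(d-\theta)^2+d\theta\le d^2-\theta/4 .$$
Hence
$$G\le\varepsilon-\theta/2\le-z_0/(30\kappa)\qquad\text{if }\alpha,\beta<1.\tag{3}$$

*Step 2: consequences of a small weight.* Suppose $w(t)<\eta$, and assume $t\ge0$ by symmetry. Call $d$ *light* if
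$$2[d-t]_+q_d^+(t)+2(d+t)q_d^-(t)<\sigma(\nu)/4 .$$
By Markov's inequality, the other values of $d$ have $\mu$-mass below $\nu$. For light $d$ we have $q_d^-(t)<\sigma(\nu)$. Thus $\beta<1$ and $s_d'>(d+t)^2-\nu/\kappa$. There are two kinds of light $d$.

- If $t>3d/4$, then (1) gives $R_d(f)\ge s'_d-\bar\xi/\kappa\ge2d^2+1/8$.
- If $t\le3d/4$, then $d-t\ge1/8$, so $q_d^+(t)<\sigma(\nu)$. Thus $\alpha<1$ and $s_d>(d-t)^2-\nu/\kappa$. It follows that $R_d(f)\ge s_d+s_d'\ge2d^2-2\nu/\kappa$.

*Step 3: contradiction.* Every $d$ satisfies $R_d(f)\ge-2\bar\xi/\kappa\ge2d^2-13$. If all light $d$ are of the first kind, then $G\ge(1-\nu)/8-13\nu>1/60$. This contradicts Step 1.

Otherwise some light $d_0$ is of the second kind, and (3) applies. The positives with nonzero weight $q_{d_0}^+(f)$ have mass at least $\alpha$. They satisfy $[d_0-f]_+^2>(d_0-t)^2-\nu/\kappa$, and hence $f<t+1/\kappa$. Likewise, negatives of mass at least $\beta$ satisfy $f>t-1/\kappa$. By (1), *every* $d$ therefore satisfies
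$$R_d(f)\ge[d-t-\tfrac1\kappa]_+^2+[d+t-\tfrac1\kappa]_+^2-\frac{2\bar\xi}\kappa\ge2d^2-\frac{10+2\bar\xi}\kappa .$$
Use this for the values of $d$ that are not light, and Step 2 for the light ones. We obtain
$$G\ge-\nu(12+2\bar\xi)/\kappa\ge-z_0/(60\kappa),$$
which contradicts (3). ∎

## Appendix B: Proofs of the Upper Bounds

Keep the notation of Appendix A. We may assume $\rho>0$, so that $\mathrm{TPAUC}(h)>0$. At the end of each proof, let $\varepsilon\downarrow\mathcal E(f\mid h)$.

### B.1 Sufficiency in Theorem 1

A continuous $\sigma$ is uniformly continuous. So $u$ and $v$ have a modulus of continuity on $[-4,4]$ that depends only on $\sigma$ and $\kappa$. By Lem. 2, positive lower bounds on $w$ and $\rho$ give a positive lower bound on $\varepsilon$.

If $\sigma$ is sparse, Lem. 3 shows that either $\varepsilon>\eta/\kappa$ or $w\ge\eta$. This proves uniform consistency.

If $\sigma$ is not sparse, it is positive everywhere. For $\alpha<1$, let $z_\alpha=\min\{z:\sigma(z)\ge\alpha\}$. The losses lie in $[0,25]$ and the mean weight is $\alpha$, so $q_d^+\ge\sigma(z_\alpha-25\kappa)>0$. The same argument applies to $q_d^-$. Since $[d-t]_++[d+t]_+\ge1$, the function $w$ is bounded below for fixed $\alpha,\beta,\kappa$. This proves consistency. ∎

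### B.2 Proof of Theorem 2(a)

Here $\eta$ is an absolute constant. If $\varepsilon>\eta/\kappa$, the claim follows from $\rho\le1$. Otherwise $w\ge\eta$ by Lem. 3. The functions $u,v$ are $C\kappa$-Lipschitz on $[-4,4]$, so Lem. 2 applies with $\theta=c\rho/\kappa$. It gives $\varepsilon\ge c\rho^2/\kappa$. ∎

### B.3 Proof of Theorem 3(b)

Take $\mu$ to be a point mass at $d$, and drop the subscript on weights and thresholds. We may assume $\varepsilon\le1/(2\kappa)$. We use $r_\kappa(z)\le e^{\kappa z}/\kappa$.

Suppose first that $\alpha,\beta<1$. Take a test $\psi$ of $h$ with $x_\psi,y_\psi\le1$, and define $\theta$ by $4\kappa d\theta=\log(1/\max(\alpha,\beta))$. Evaluate $g=\theta(2\psi-1)$ at the thresholds
$$(d-\theta)^2+\kappa^{-1}\log(1/\alpha),\qquad(d-\theta)^2+\kappa^{-1}\log(1/\beta).$$
By convexity in $\psi$, the normalized $r_\kappa$ term of each class is at most $2/\kappa$. Hence
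$$R_d(f)\le2d^2+\frac{\log(1/\lambda)+4}\kappa+2\theta^2+\varepsilon\le2d^2+\frac{\Lambda+4}\kappa.\tag{4}$$
We have $s+s'\le R_d(f)$ and $[d-t]_+^2+[d+t]_+^2\ge2d^2$. So, at each $t$, one of the two arguments of $\sigma$ is at least $-(\Lambda+4)/2$. This gives $q^++q^-\ge c\sqrt\lambda$.

If $\max(\alpha,\beta)=1$, then $q^++q^-\ge1$, and the final bound in (4) follows by comparing with $g=0$.

In both cases, the two terms of $R_d(f)$ are nonnegative by (1). So each threshold is at most $R_d(f)\le3d^2$. Consequently $q^-(t)\ge1/2$ for $t\ge3d/4$, and $q^+(t)\ge1/2$ for $t\le-3d/4$. For $|t|\le3d/4$, both $d-t$ and $d+t$ are at least $1/8$. Thus $w\ge(q^++q^-)/4$ everywhere.

Since $\sigma'\le\sigma$, on $[-4,4]$ we have $|u'|\le C\kappa q^+$ and $|v'|\le C\kappa q^-$ almost everywhere. For the same reason, $q^\pm$ change by a bounded factor over a distance $1/\kappa$. Therefore $\mathrm{osc}_{\theta}(t)\le C\kappa\theta\,w(t)$ for all $\theta\le1/\kappa$. Lem. 2 with $\theta=c\rho/\kappa$ gives $\varepsilon\ge c\rho^2w(t)/\kappa$, which proves both claims. ∎

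## Appendix C: Proofs of the Lower Bounds

We return to unshifted scores. Note that $\gamma=0$ is always feasible.

### C.1 Theorem 2(b) and the Necessity of Continuity

Suppose there are a distribution $Q$ and a number $k$ such that
$$\mathsf T_\alpha(Z)+\mathsf T_\beta(Z')\ge\mathbb E_Q(Z+Z')+k\tag{5}$$
for all losses $Z,Z'$, with equality for constants. The two losses in (2) sum to at least $2d^2$. Taking $\gamma=0$ gives $\mathcal R(g)\ge k$ for every $g$. The constant scorer $1/2$ attains $k$ with $a=b=1/2$, so it is optimal.

*Proof of Thm. 2(b).* On two points, take $P=(1-\frac\alpha2,\frac\alpha2)$ and $N=(\frac\beta2,1-\frac\beta2)$. The uniform distribution $Q$ satisfies $Q\le P/\alpha$ and $Q\le N/\beta$. So (5) holds for exact selection with $k=0$. The constant scorer therefore has excess at most $\delta$ under any objective with gap at most $\delta$.

Its TPAUC is at most $\lambda/2\le1/6$. The curve of the indicator of the first point passes through $(\frac12,\frac12)$, so that scorer has TPAUC at least $1/4$. ∎

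*Necessity of continuity.* Suppose $\sigma$ jumps at $z_0$. Take $\alpha=1$, and let $\beta$ be the midpoint of $I=[\sigma(z_0-),\sigma(z_0)]$. On two points, choose $P\ne N$ with $q:=\beta\,dP/dN\in I$. Then
$$r_\kappa(Z'-s)\ge r_\kappa(z_0/\kappa)+q\,(Z'-s-z_0/\kappa).$$
This gives (5) with $Q=P$ and $k=r_\kappa(z_0/\kappa)/\beta-z_0/\kappa$. So the constant scorer is optimal, although ordering the points by $dP/dN$ strictly increases OPAUC. ∎

### C.2 The Necessity of Sparsity

Let $\sigma$ be continuous and $\alpha=\beta=\lambda\le1/4$. On four points, take
$$P=\big(1-\lambda,\ \tfrac\lambda4,\ 0,\ \tfrac{3\lambda}4\big),\qquad N=\big(\tfrac{3\lambda}4,\ 0,\ \tfrac\lambda4,\ 1-\lambda\big).$$
For $t>0$, consider
$$f_0=(m+t,\ m,\ m,\ m-t),\qquad f_1=(m+t,\ m+t,\ m-t,\ m-t).$$
The curve of $f_0$ crosses the unit square along the segment from $(\frac34,1)$ to $(1,\frac34)$. The curve of $f_1$ passes through $(\frac34,\frac34)$. Thus
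$$\mathrm{TPAUC}(f_0)=1/32,\qquad\mathrm{TPAUC}(f_1)\ge1/16 .$$

To choose $m$ and $t$, define
$$F_d(t)=2\min_s\Big\{s+\tfrac34r_\kappa([d+t]_+^2-s)+\tfrac{1-\lambda}\lambda r_\kappa([d-t]_+^2-s)\Big\}-2d^2 .$$
For any $g$, drop from $R_{m,d}(g)$ the nonnegative $r_\kappa$ terms of points 2 and 3. What remains is convex in $(g_1,g_4)$ and invariant under $(g_1,g_4)\mapsto(2m-g_4,2m-g_1)$. Hence $R_{m,d}(g)-2d^2\ge F_d((g_1-g_4)/2)$, and
$$\inf_g\mathcal R(g)\ge\min_{a,b,t}\max_\gamma\Big\{F_d(t)+\tfrac12(a-b)^2-(1+\omega)\gamma^2\Big\}.\tag{6}$$

At an optimal $s$, let $q_H$ and $q_E$ be the weights of the losses $[d+t]_+^2$ and $[d-t]_+^2$. The function $F_d$ is convex and differentiable, and
$$\tfrac34q_H+\tfrac{1-\lambda}\lambda q_E=1,\qquad\tfrac14F_d'(t)=\tfrac34q_H[d+t]_+-\tfrac{1-\lambda}\lambda q_E[d-t]_+ .\tag{7}$$
In particular, $q_E\le2\lambda$ for all $d$ and $t$. The derivative is negative for $t\le0$ and positive for $t\ge d$. So the minimum in (6) is attained, with $t>0$. Fix a minimizer $(a,b,t)$.

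By Danskin's theorem, some maximizing $\gamma_1$ has $F_{d_1}'(t)\le0$. Thus $t<d_1$, so $f_0$ and $f_1$ are scorers. At $d_1$, (7) gives
$$q_H\le2/3,\qquad\lambda/2\le q_E\le2\lambda.\tag{8}$$

Let $\gamma'$ maximize the bracket in (2) for $f_0$ at $(a,b)$. Let $s'$ be any optimal threshold for $F_{d'}(t)$. Using $s'$ for both classes and comparing with (6) gives
$$\mathcal E(f_0)\le\tfrac12r_\kappa(d'^2-s').\tag{9}$$
Now $\sigma(-\kappa s')\le2\lambda$. If $\sigma$ is not sparse, this forces $s'\to\infty$ as $\lambda\to0$. Hence $\mathcal E(f_0)\to0$ while $\mathrm{Reg}(f_0)\ge1/32$. This completes the proof of Thm. 1. ∎

### C.3 Proof of Theorem 3(a)

Use the same example with softplus, and let $s_1$ be the optimal threshold at $d_1$. By (8),
$$4\kappa d_1t=\operatorname{logit}q_H-\operatorname{logit}q_E\le\log(4/\lambda),\tag{10}$$
$$\kappa(d_1^2-s_1)\le\tfrac12(\operatorname{logit}q_H+\operatorname{logit}q_E)\le\tfrac12\log(8\lambda).$$
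Thus $t\le\Lambda/\kappa\le1/20$ and $\kappa t^2\le1/20$.

After subtracting $d^2$, the losses of $f_0$ are $0$ and $\pm2dt+t^2$. So both $F_d(t)$ and $R_{m,d}(f_0)-2d^2$ are $4t$-Lipschitz in $d$. Comparing with $\gamma=0$ gives $|\gamma_1|,|\gamma'|\le4t$.

Between $d_1$ and $d'$, these shifted losses therefore change by at most $16t^2$. By monotonicity of the first equation in (7), the shifted threshold $s-d^2$ also changes by at most $16t^2$. Hence $\kappa(d'^2-s')\le\frac12\log(8\lambda)+1$, and (9) gives
$$\mathcal E(f_0)\le\frac{e\sqrt{8\lambda}}{2\kappa}\le\frac{4\sqrt\lambda}\kappa .\qquad∎$$

## Appendix D: Proof of the Generalization Results

### D.1 Proof of Theorem 4(a)

We use the relative VC inequality [18, Thm. 5.1] with Sauer's lemma. For $n$ independent samples and a family of VC dimension $D$, with probability at least $1-p/2$, every set has true and empirical probabilities $S,\hat S$ satisfying
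$$|\hat S-S|\le\sqrt{S\iota}+\iota,\qquad\iota=C\,\frac{D\log(2n)+\log(2/p)}n.\tag{11}$$
By Jensen's inequality, (11) extends to mixtures of these sets.

Let $Z\in[0,25]$ be the negative loss for any $f\in\mathcal F$ and any $(a,b,\gamma)$. It is monotone in $f$, so $S(z)=\Pr(Z-\xi/\kappa>z)$ is such a mixture. By (1), up to a fixed additive constant,
$$\mathsf T_\beta(Z)=\int_{-1}^{25}\min\{1,S(z)/\beta\}\,dz .$$
The true and empirical integrands differ by at most $3\sqrt{\iota/\beta}$. This is trivial if $\iota>\beta$. Otherwise it follows from (11) when $S\le4\beta$, and both integrands equal $1$ when $S>4\beta$.

The same argument applies to the positives. So the empirical risk is within $C\sqrt{H/(\alpha n_+)+H/(\beta n_-)}$ of $\mathcal R$, uniformly over $\mathcal F$. Apply Thm. 2(a). ∎

### D.2 Proof of Theorem 4(b)

*Step 1: the class.* Take $f_0,f_1,t$ from Appendix C, and write $m_0$ for their center. The argument for (9) applies to $f_1$, whose points 2 and 3 have weight $q_E\le2\lambda$. It gives $\mathcal E(f_1)\le2\lambda/\kappa$.

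Compare the minimizer $(a,b)$ in (6) with $(m_0,m_0)$. The Lipschitz bound of C.3 gives
$$\tfrac12(a-b)^2-2t|a-b|\le4t^2,$$
so $|a-b|\le6t$ and $|d_1-1|\le7t$. Then (10) yields
$$4\kappa t\le\log(1/\lambda)+3.\tag{12}$$

Split from point 1 a part $B$ that carries the same fraction $\pi=C_1\sqrt\lambda$ of its mass under $P$ and under $N$. The constant $C_1$ is chosen below. By convexity, splitting does not change the optimal risk. Define
$$f_2=f_0+\kappa^{-1}\mathbb 1_B .$$
It has the same ROC curve as $f_0$, which gives the stated difference in TPAUC.

*Step 2: the sample.* Let $n=n_+=n_-$. Consider the following event.

- At most $4\lambda n/5$ positives fall on point 4, and at most $4\lambda n/5$ negatives fall on point 1.
- Each of points 2 and 3 receives at most $\lambda n$ samples.
- The part $B$ receives at least $\pi n/2$ positives and no negatives.

By Chebyshev's inequality and a union bound, it fails with probability at most $C/(\lambda n)+\pi\lambda n$. This is at most $1/2$ in the stated range of $n$. Work on this event.

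*Step 3: the scalars.* Both scorers lie within $\tau=2\Lambda/\kappa$ of $m_0\in[0,1]$. Put $A=|a-m_0|+|b-m_0|$ for general $(a,b)$. Expanding the losses at $m_0$, the empirical bracket in (2) for either scorer $f$ equals
$$J(f)+(a-m_0)^2+(b-m_0)^2-(1+\omega)\gamma^2+O\big(\tau(A+|\gamma|)+\tau^2\big),$$
where $J(f)$ does not depend on $(a,b,\gamma)$.

Fix $(a,b)$ empirically optimal for $f_1$, and then $\gamma$ maximizing the empirical bracket for $f_2$. The expansion gives $A=O(\tau)$ and $|\gamma|=O(\tau)$. So both losses have slope of magnitude $2+O(\tau)$ on $[m_0-\tau,m_0+\tau]$. It suffices to show that $f_2$ has a smaller bracket than $f_1$ at these scalars. We do this with the thresholds that are empirically optimal for $f_1$.

*Step 4: the comparison.* Under $f_1$, each class has two loss levels, and the higher level has empirical mass at most $4\lambda/5$. The mean weight is $\lambda$, so the weight at the lower level lies in $[\lambda/5,\lambda]$.

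Moving points 2 and 3 to $m_0$ raises their arguments of $\sigma$ by at most $\kappa t(2+O(\tau))$. By (12) and $\kappa\tau^2=O(1)$, this is at most $\frac12\log(1/\lambda)+C$. Each such sample then has an $r_\kappa$ term of at most $C\sqrt\lambda/\kappa$. After normalization by $\lambda n$, the total increase is at most $C\sqrt\lambda/\kappa$, with $C$ independent of $C_1$.

For small $\lambda$, raising the score on $B$ lowers the argument of each positive there by at least $1$. Its $r_\kappa$ term falls by at least $\lambda/(5e\kappa)$. No negative is affected. The total decrease is therefore at least $\pi/(10e\kappa)$.

For a large enough absolute constant $C_1$, the decrease exceeds the increase. Hence $\hat f=f_2$. ∎
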